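# Warrant by Adding Rules Is Undecidable in Propositional DeLP with Rule Priorities

Claude

*Autonomous unpublished manuscript*

## Abstract

Argument Theory Change offers two ways to make an argument warranted: removing rules from a program, or adding rules that activate defeaters for the argument's opponents. In Defeasible Logic Programming (DeLP) the first has been developed, and the second was left as future work. This article shows that the second cannot be automated in general. Given a finite propositional program with rule priorities and one of its arguments, it is undecidable, and $\Sigma^0_1$-complete, whether adding finitely many defeasible rules can make the argument warranted. The added rules may use new atoms and carry no priority. One fact, three priority levels and integrity constraints of at most three literals suffice. Undecidability persists when the added rules receive the middle priority, and under last-link comparison. With unranked additions, the number of rules needed has no computable bound, and no computable revision operator keeps its removals within a computable sublinear bound on all programs where no removal is needed. If the added rules may outrank all old ones, a linear number of them always suffices. The case of generalized specificity is left open.

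## 1 Introduction and Background

Defeasible Logic Programming (García and Simari 2004) reasons from contradictory rules by staging a dispute. An argument is *warranted* when it survives the tree of its defeaters, their defeaters, and so on. Argument Theory Change (ATC) asks how a theory should be modified so that a chosen argument survives, with as little loss of information as possible.

Moguillansky et al. (2013) answer this question for DeLP by *deactivation*: rules are removed until the harmful defeaters disappear. They point to a second method, *activation*, in which rules are added until each harmful defeater is itself defeated. Activation had been studied for abstract arguments (Moguillansky et al. 2010), and its transfer to DeLP was left as future work. It is attractive from the standpoint of minimal change, since it discards nothing.

We prove that, under the rule-priority criterion of García and Simari, no algorithm can tell whether activation is possible (Theorem 2). Programs are finite and propositional, their strict part stays fixed, and the added defeasible rules are arbitrary but unranked. The same holds if the goal is only to warrant the conclusion by some argument. Two consequences follow in this setting. The size of a smallest successful addition has no computable bound (Corollary 2). If both additions and removals are allowed, the least number of removals cannot be computed, even up to a computable sublinear error (Theorem 3).

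Warrant in any single finite program is decidable. The difficulty lies in *collateral activation*: an argument added to defend one line may give the opponent a new argument in another, which calls for a further addition. We show that this process can simulate a counter machine. The main task is to make the simulation withstand every possible addition, including those that imitate or interfere with the rules that implement it.

Section 2 gives the intuition and Section 3 the background. Section 4 introduces a graph problem that isolates the counting involved. Section 5 translates it into DeLP and proves the main results. Section 6 describes cases that can be implemented. Sections 7 and 8 discuss related work and open questions.

## 2 Motivation

Consider a legislature that wants a claim to withstand every challenge. It may enact provisions, but it may not repeal any. Suppose that two kinds of proceedings are possible, and that each defence admitted in one can be cited as the ground of an objection in the other.

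Arguments may not be repeated within a proceeding. Thus ten objections of the first kind require ten defences. These supply ten objections of the second kind, and if the opponent already had one, eleven defences are needed there. Those in turn supply eleven objections of the first kind. Each objection can be answered, and yet no finite body of provisions answers them all.

This escalation is easy to spot. However, the program can also control the order in which objections are raised. It can then make the numbers passed between proceedings increase, decrease or drop to zero. Deciding whether the escalation stops becomes as hard as the halting problem.

## 3 Overviews

### 3.1 Counter Machines Overview

A *reset machine* has finitely many states, an initial state $q_0$, counters $1,\dots,d$ over $\mathbb N$, and finitely many transitions. Each transition goes from one state to another, possibly the same, and increments, decrements or resets one counter. A decrement is enabled only if the counter is positive, and a reset sets the counter to zero. The machine is *bounded* if finitely many configurations are reachable from $(q_0,\vec 0)$. Reset machines are monotone: enlarging the counters keeps a transition enabled and does not decrease its result.

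The next lemma is known (Dufourd et al. 1998; Mayr 2003). We include the usual budget argument to have the exact form needed.

**Lemma 1.** *Boundedness of reset machines is $\Sigma^0_1$-hard.*

*Proof.* We reduce from halting of deterministic two-counter machines started at zero, which is $\Sigma^0_1$-complete (Minsky 1967). Let $M$ be such a machine, with counters $x_1,x_2$. The reset machine has two more counters, $b$ and $s$. Using intermediate states, it imitates the instructions of $M$ as follows.

- Increment of $x_j$: decrement $b$, increment $x_j$.
- Nonzero branch of a test-and-decrement on $x_j$: decrement $b$ and $x_j$, increment $s$ twice.
- Zero branch: decrement $b$, increment $s$, reset $x_j$.

At any instruction, including the halting one, it may instead *restart*. It resets $b$ and moves any number of units, one at a time, from $x_1,x_2,s$ to $b$. It then resets $x_1,x_2,s$, increments $b$, and returns to the first instruction.

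A run thus divides into phases. Each begins with $b=N$ and the other counters at zero, and the first has $N=0$. The sum of the counters stays at most $N$ until the final increment of $b$, so the next phase has $N'\le N+1$.

If $M$ never halts, a phase can imitate $N$ steps faithfully and restart with no loss. Then $N'=N+1$, and the machine is unbounded. Suppose $M$ halts after $T$ steps, and consider a completed phase with $N>T$. Either it takes a zero branch while $x_j>0$, or it follows the true computation and restarts with $b\ge N-T>0$. In both cases a unit is lost, so $N'\le N$. Hence the sum never exceeds $T+1$. □

### 3.2 Defeasible Logic Programming Overview

We follow García and Simari (2004). A *literal* is an atom or its strong negation, written with $\sim$. Atoms come from an infinite set. A *program* $\mathcal P=(\Pi,\Delta)$ consists of a finite set $\Pi$ of facts and strict rules $h\leftarrow b_1,\dots,b_n$, and a finite set $\Delta$ of defeasible rules $h\mathrel{-\!\!\prec} b_1,\dots,b_n$.

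For a set $S$ of defeasible rules, $Cn(S)$ denotes the literals derivable from $\Pi\cup S$ by forward chaining. The set $S$ is *consistent* if $Cn(S)$ contains no complementary pair. The empty set is assumed consistent. Two literals *disagree* if a complementary pair is derivable from them together with $\Pi$.

**Definition 1 (Argument and Defeat).** An *argument* for $h$ is a minimal consistent set $\mathcal A\subseteq\Delta$ with $h\in Cn(\mathcal A)$, taken together with its *conclusion* $h$. Its *sub-arguments* are the arguments whose rules it contains. An argument $\mathcal B$ *attacks* $\mathcal A$ at a sub-argument $\mathcal A'$ if the conclusions of $\mathcal B$ and $\mathcal A'$ disagree. Given an asymmetric comparison criterion $\succ$, such a $\mathcal B$ is a *proper defeater* if $\mathcal B\succ\mathcal A'$. It is a *blocking defeater* if neither $\mathcal B\succ\mathcal A'$ nor $\mathcal A'\succ\mathcal B$.

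**Definition 2 (Acceptable Line).** A *line* is a finite sequence of arguments, each of which defeats its predecessor. Arguments in odd positions are *pro* and the others are *con*. A family of arguments is *concordant* if its union is consistent. A line is *acceptable* if:

- (A1) its pro arguments are concordant, and so are its con arguments;
- (A2) the argument following a blocking defeater, if any, is a proper defeater;
- (A3) no argument is a sub-argument of an earlier one.

In place of (A3), Moguillansky et al. (2013) only forbid repetitions. Our proofs cover both conventions. From (A3) we use only that arguments are distinct, and we verify it in full whenever we extend a line.

The acceptable lines starting at $\mathcal A$ form its *dialectical tree*. A node is marked $U$ if all its children are marked $D$, and it is marked $D$ otherwise. If the root is marked $U$, then $\mathcal A$ and its conclusion are *warranted*.

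**Definition 3 (Rule Priorities).** Let $>$ be a strict partial order on $\Delta$, given with the program. Then $\mathcal A\succ\mathcal B$ iff some rule of $\mathcal A$ is above some rule of $\mathcal B$, and no rule of $\mathcal B$ is above a rule of $\mathcal A$.

**Definition 4 (Activation).** An *expansion* of $\mathcal P$ is a program $(\Pi,\Delta\cup E)$, where $E$ is any finite set of defeasible rules, over old or new atoms. Unless stated otherwise, $>$ is unchanged, so the new rules are *unranked*. An argument or literal is *activatable* if it is warranted in some expansion.

Rules that belong to no argument can be dropped from $E$. The remaining ones can be added one argument at a time. So an argument is activatable exactly when some finite sequence of the argument expansions of Moguillansky et al. (2013) warrants it.

## 4 About Supply Networks and Their Walks

The exchange described in Section 2 can be modelled on a graph. A walk stands for a proceeding. Each step uses up a ground of objection supplied by another walk.

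**Definition 5 (Supply Network).** A *network* $G$ is a finite directed graph without loops, with a start vertex $o$. Each vertex $w$ either is *free* or has a set $src(w)$ of vertices, its *suppliers*. The vertex $o$ is free. A *walk* is a non-empty finite sequence of vertices that starts at $o$ and follows edges.

**Definition 6 (Generated Walk).** Let $\pi'$ be a walk or the empty sequence. A walk $\pi$ is *fed by* $\pi'$ if it traverses each edge $(v,w)$

- at most once, when $w$ is free;
- at most as many times as $\pi'$ visits $src(w)$, otherwise.

The *generated* walks form the least set that contains every walk fed by the empty sequence or by a member of the set. The network is *bounded* if it has finitely many generated walks.

**Example 1.** Take the edges $(o,u),(u,v),(v,u)$, with $src(u)=src(v)=\{o,v\}$. The walk $o$ is generated, and $o(uv)^n$ feeds $o(uv)^{n+1}$. This network is unbounded.

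**Lemma 2.** *Boundedness of networks is $\Sigma^0_1$-hard.*

*Proof.* Given a reset machine, we build a network in which one walk performs one transition.

Take free vertices $o$ and $init$, with an edge $(o,init)$. For each transition $\tau$, take vertices $z_0^\tau,\dots,z_d^\tau$ and an edge $(o,z_0^\tau)$. All these vertices but $z_0^\tau$ are free. Let $End(q)$ consist of the vertices $z_d^\tau$ such that $\tau$ enters $q$, together with $init$ if $q=q_0$. If $\tau$ leaves $q$, put $src(z_0^\tau)=End(q)$.

Connect $z=z^\tau_{j-1}$ to $z'=z^\tau_j$ by a *block* for counter $j$. If $\tau$ resets that counter, the block is the single edge $(z,z')$. Otherwise it contains a new cycle $u_1\to u_2\to u_3\to u_1$ and the following edges.

| Effect of $\tau$ on counter $j$ | Further edges |
|---|---|
| none | $(z,u_1),\ (u_3,z'),\ (z,z')$ |
| decrement | $(z,u_1),\ (u_2,z')$ |
| increment | $(z,u_0),\ (u_0,u_1),\ (u_3,z'),\ (u_0,z')$, with $u_0$ new and free |

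Let $M_j$ be the set of vertices $u_0$ and $u_3$ in all blocks for counter $j$. In these blocks, the vertices $u_1,u_2,u_3$ have supplier set $M_j$.

Suppose the feeding walk visits $M_j$ exactly $n$ times. Then $(u_1,u_2)$ can be traversed at most $n$ times. So a walk that crosses the block visits $M_j$ at most $n$, $n-1$ or $n+1$ times, in the three rows respectively. Each bound is attained, except that a decrement block cannot be crossed when $n=0$. A reset block gives no visits.

A walk that ends in $End(q)$ is said to *encode* $(q,\vec n)$, where $n_j$ counts its visits to $M_j$. The vertices of $End(q)$ have no outgoing edges. Hence a walk through $z_0^\tau$ can only be fed by a walk that encodes a configuration in the state that $\tau$ leaves. The walk $o\,init$ encodes $(q_0,\vec0)$. We obtain two facts.

1. Every reachable configuration is encoded by a generated walk. This follows by induction on the run, since the bounds above are attained.
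2. If a generated walk encodes $(q,\vec n)$, then some $(q,\vec k)$ with $\vec k\ge\vec n$ is reachable. This follows by induction on generation, from those bounds and monotonicity.

If the machine is unbounded, so is the network, by (1). Suppose instead that its counters never exceed some $B\geq1$. By (2), every generated walk other than $o$ and $o\,init$ is fed by a walk that visits each supplier set at most $B$ times. It therefore traverses each edge at most $B$ times, and the network is bounded. Lemma 1 completes the proof. □

## 5 Argument Theory Change by Activation

We now turn a network into a program. The con arguments of a line will follow a walk, and the pro arguments will be the replies that an expansion has to provide.

### 5.1 Basic Elements of the Construction

Fix a network $G$ and an integer $m\ge1$. The case $m=1$ suffices everywhere except in Theorem 3.

Take $3m$ disjoint copies of $G$ and arrange them in $m$ cyclically ordered *triples*. Copy $i$ has vertex set $V_i$ and start $o_i$. Its predecessor and successor in its triple are $i^-$ and $i^+$. The suppliers of a vertex of copy $i$ are now taken from copy $i^-$. Add a vertex $\rho$ and an edge $(\rho,o_i)$ for every $i$.

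The atoms are $t$, two atoms $p_v,c_v$ for each vertex $v$, and two atoms $g_i,y_i$ for each copy. Literals over these atoms are called *old*. We write $a$ for $p_\rho$, and put
$$L_i=\{t,g_i\}\cup\{p_v: v\in V_i\}.$$

**Definition 7 (Program of a Network).** The program $\mathcal P(G,m)=(\Pi,\Delta)$ has the following defeasible rules.

- *High:* $c_v\mathrel{-\!\!\prec}{\sim}p_w$ for each edge $(v,w)$.
- *Middle:* $a\mathrel{-\!\!\prec}t$, and $g_i\mathrel{-\!\!\prec}t$ and $y_i\mathrel{-\!\!\prec}t$ for each $i$.
- *Low:* ${\sim}p_w\mathrel{-\!\!\prec}y_i$ for each free $w\in V_i$, and ${\sim}p_w\mathrel{-\!\!\prec}p_u$ for each non-free $w\in V_i$ and each $u\in src(w)$.

High rules are above middle and low rules, and middle rules are above low rules. The set $\Pi$ contains the fact $t$ and the *constraints* ${\sim}t\leftarrow B$, for the following bodies $B$.

- (K1) $p_v,c_v$, for each vertex $v$.
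- (K2) $a,p_{o_i},\ell$, for each $i$ and each old literal $\ell\notin L_i\cup\{a,{\sim}t\}$.
- (K3) $c_\rho,y_i,g_i$, for each $i$.
- (K4) $a,h,\ell$, for each high or low rule $h\mathrel{-\!\!\prec}\ell$.

The *target argument* is $\mathcal A=\{a\mathrel{-\!\!\prec}t\}$.

Constraint (K1) lets an objection attack the previous reply, and (K2) confines the replies in a line to one copy. Constraint (K3) denies $g_i$ to the con side in copy $i$. Constraint (K4) denies the high and low rules to the pro side.

A *variant* is a program $(\Pi,\Delta')$ with this $\Pi$ and any finite $\Delta'$. Rules of $\Delta$ keep their levels in a variant. Expansions are a special case.

**Proposition 1.** *The following hold in every variant.*

1. *An argument $\mathcal B$ consists of exactly one rule with head $\ell$ for each $\ell\in Cn(\mathcal B)\setminus\{t\}$, and the bodies of these rules lie in $Cn(\mathcal B)$. It has exactly one sub-argument for each literal of $Cn(\mathcal B)$. Its rules determine its conclusion.*
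2. *Arguments $\mathcal B_1,\dots,\mathcal B_n$ are concordant iff $\bigcup_j Cn(\mathcal B_j)$ contains no complementary pair and no constraint body.*
3. *Two literals other than ${\sim}t$ disagree iff they are complementary or are $p_v,c_v$ for some $v$.*

*Proof.* No constraint fires in a consistent set. By minimality, an argument is thus obtained by tracing its conclusion back through one rule per literal. The conclusion of a non-empty argument is the only head that occurs in none of its bodies. This gives (1).

By (1), the union in (2) contains the head of every defeasible rule involved. So nothing else is derived unless a constraint fires, which gives (2). For (3), each body in (K2)–(K4) has three distinct literals, none of them $t$. □

The *last rule* of a non-empty argument is the one whose head is its conclusion.

**Definition 8 (Plain and Clean Arguments).** An argument is *plain* if it contains no high or low rule. It is *$i$-clean* if all old literals that it derives belong to $L_i$.

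Every $i$-clean argument is plain, because no high or low rule has its head in $L_i$.

**Definition 9 (Challenge).** Let $w\in V_i$. If $w$ is free, its only *voucher* is $\{y_i\mathrel{-\!\!\prec}t\}$. Otherwise its vouchers are the $i^-$-clean arguments for literals $p_u$ with $u\in src(w)$. For a voucher $\mathcal Z$ with conclusion $\ell$, the set
$$\mathcal W=\{{\sim}p_w\mathrel{-\!\!\prec}\ell\}\cup\mathcal Z$$
is a *base* at $w$. For an edge $(v,w)$, the set
$$\mathcal C=\{c_v\mathrel{-\!\!\prec}{\sim}p_w\}\cup\mathcal W$$
is a *challenge* on $(v,w)$. The unique challenge on $(\rho,o_i)$ is the *opening* $\mathcal O_i$.

**Lemma 3.** *Take any challenges on edges that enter vertices of $V_i$, and suppose that their vouchers for non-free vertices are concordant. Then the union of these challenges and $\mathcal O_{i^+}$ is consistent.*

*Proof.* The old literals involved belong to
$$L_{i^-}\cup\{y_i,y_{i^+}\}\cup\{c_v: v\in V_i\cup\{\rho\}\}\cup\{{\sim}p_w:w\in V_i\cup\{o_{i^+}\}\}.$$
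The copies $i^-,i,i^+$ are distinct, so this set contains no complementary pair and no body (K1). It omits $a$, which excludes (K2) and (K4). It contains $g_j$ only for $j=i^-$, and it omits $y_{i^-}$, which excludes (K3). All other literals come from the concordant vouchers. □

In particular, in any variant that contains their rules, a base at $w$ is an argument for ${\sim}p_w$, and a challenge on $(v,w)$ is an argument for $c_v$. Minimality holds because a voucher derives neither of these literals. The sub-arguments of a challenge are itself, its base, and the plain sub-arguments of its voucher.

An argument for $p_w$ attacks a challenge on $(v,w)$ at its base and nowhere else. Indeed, $v\neq w$, and so the challenge does not derive $c_w$.

We need only three properties of the comparison criterion.

**Definition 10 (Compatible Criterion).** A criterion is *compatible* with the construction if, in every variant, its non-empty arguments satisfy the following.

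- (C1) No plain argument is preferred to another plain argument.
- (C2) Of a plain argument and a challenge, neither is preferred to the other.
- (C3) A plain argument that contains a middle rule is preferred to every base.

**Proposition 2.** *The following criteria are compatible:*

1. *rule priorities, with new rules unranked;*
2. *rule priorities, with all new rules at the middle level;*
3. *last-link comparison with two ranks, where $\mathcal B\succ\mathcal B'$ iff the last rule of $\mathcal B'$ is low and that of $\mathcal B$ is not.*

*Proof.* In cases (1) and (2), plain arguments contain only middle and unranked rules, which gives (C1). A challenge contains both a high and a low rule. If a plain argument contains a middle rule, then each of the two has a rule above a rule of the other. If it does not, then none of their rules are comparable. This gives (C2). A base contains a low rule and no high rule, which gives (C3).

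In case (3), bases have low last rules, while plain arguments and challenges do not. □

A compatible criterion is fixed until the end of Theorem 1.

### 5.2 Replies Forced by Warrant

We first show that every variant that warrants $a$ must contain replies for all generated walks. Nothing is assumed about the form of the added rules.

**Definition 11 (Defended Line).** An acceptable line $[\mathcal X_0,\mathcal C_1,\mathcal X_1,\dots,\mathcal C_n,\mathcal X_n]$, with $n\ge0$, is *defended* if:

- $\mathcal X_0$ is an argument for $a$;
- every $\mathcal C_j$ is a challenge;
- no $\mathcal X_j$ with $j\geq1$ is a blocking defeater of $\mathcal C_j$;
- every $\mathcal X_j$ is marked $U$.

**Lemma 4.** *Let $\lambda$ be a defended line whose last argument derives $p_v$. Let $\mathcal C$ be a challenge on $(v,w)$ that is an argument of the variant. Suppose that $\mathcal C$ differs from the con arguments of $\lambda$ and is concordant with them. Then there is an argument $\mathcal X$ for $p_w$ such that $\lambda$ followed by $\mathcal C,\mathcal X$ is defended.*

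*Proof.* The root derives $a$. By (A1) and (K4), every pro argument in its tree is therefore plain.

The challenge $\mathcal C$ attacks the last argument of $\lambda$ at its sub-argument for $p_v$. By (C2), it is a blocking defeater. Appending it preserves (A1) by hypothesis, and (A2) because $\lambda$ does not end in a blocking defeater.

For (A3), the challenge $\mathcal C$ is contained in no plain argument. If it were contained in an earlier challenge, the two would have the same high rule and hence the same conclusion. Minimality would then make them equal.

So $\mathcal C$ is a child of a node marked $U$. It is therefore marked $D$, and has a child $\mathcal X$ marked $U$. By (A2), $\mathcal X$ is a proper defeater of $\mathcal C$. Since $\mathcal X$ is plain, (C1) and (C2) leave only the base of $\mathcal C$ as the point of proper defeat. The conclusion of $\mathcal X$ thus disagrees with ${\sim}p_w$, and it is $p_w$ by Proposition 1. The base is then the only point of attack, so $\mathcal X$ is not a blocking defeater. □

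The *rules of a triple* are, for each of its copies $i$, the high rules of the edges that enter vertices of $V_i$, the low rules of those vertices, and $y_i\mathrel{-\!\!\prec}t$. Different triples have disjoint sets of rules.

**Lemma 5.** *Suppose that a variant $(\Pi,\Delta')$ contains all rules of some triple and warrants $a$. Then every generated walk of $G$ has at most $2^{|\Delta'|}$ vertices. In particular, $G$ is bounded.*

*Proof.* Fix a warranted argument $\mathcal X_0$ for $a$. We prove the following by induction on the generation of $\pi$.

> For every generated walk $\pi=w_1\dots w_n$, read in any copy $i$ of the triple, there is a defended line $[\mathcal X_0,\mathcal C_1,\mathcal X_1,\dots,\mathcal C_n,\mathcal X_n]$ in which each $\mathcal X_j$ with $j\ge 1$ is an $i$-clean argument for $p_{w_j}$.

Let $\pi$ be fed by $\pi'$. If $\pi'$ is non-empty, apply the induction hypothesis to it in copy $i^-$. This gives one $i^-$-clean argument for each position of $\pi'$. These arguments are distinct by (A3) and concordant by (A1).

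Put $w_0=\rho$. For each $j$, choose a challenge $\mathcal C_j$ on $(w_{j-1},w_j)$. If $w_j$ is free, there is only one, and the edge is traversed only once. Otherwise, suppose this is the $r$-th traversal of the edge. Use as voucher the argument attached to the $r$-th visit of $\pi'$ to $src(w_j)$, which exists because $\pi'$ feeds $\pi$.

The challenges are distinct, since any two differ in their edge or in their voucher. They are concordant by Lemma 3. Starting from $[\mathcal X_0]$ and applying Lemma 4 $n$ times, we obtain a defended line in which $\mathcal X_j$ is an argument for $p_{w_j}$.

It remains to prove cleanness. The root derives $a$, and $\mathcal X_1$ derives $p_{o_i}$. By (A1) and (K2), every old literal derived by any $\mathcal X_j$ lies in $L_i\cup\{a\}$. Suppose that some $\mathcal X_j$ with $j\ge1$ derives $a=p_\rho$. The opening $\mathcal O_{i^+}$ differs from $\mathcal C_1,\dots,\mathcal C_j$, and it is concordant with them by Lemma 3. Apply Lemma 4 to the initial segment that ends in $\mathcal X_j$ and to $\mathcal O_{i^+}$. The result is an acceptable line whose pro arguments derive $a$, $p_{o_i}$ and $p_{o_{i^+}}$. This violates (K2).

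So each $\mathcal X_j$ with $j\geq1$ is $i$-clean, which completes the induction. Finally, $\mathcal X_1,\dots,\mathcal X_n$ are distinct subsets of $\Delta'$, so $n\le2^{|\Delta'|}$. □

The last step of the induction explains why three copies are used. A rule intended to help only the pro side could be given $a$ as an extra premise, which would put it out of the opponent's reach. The opening of the third copy defeats any reply that tries this.

### 5.3 Interrelating Activation and Boundedness

For the converse we must stop the con side from pooling vouchers that come from different walks. New atoms will make such vouchers contradict each other.

**Lemma 6.** *If $G$ is bounded, then $\mathcal A$ is warranted in some expansion of $\mathcal P(G,m)$.*

*Proof.* Call two walks of one copy *comparable* if one is a prefix of the other. For every copy $i$ and every generated walk $\pi$ in it, take a new atom $f_\pi$. Let $v$ be the last vertex of $\pi$, and let $\sigma_1,\dots,\sigma_k$ be the generated walks of copy $i$ that are incomparable with $\pi$. Add the rules
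$$f_\pi\mathrel{-\!\!\prec}g_i,\qquad {\sim}f_\pi\mathrel{-\!\!\prec}g_i,\qquad r_\pi:\ p_v\mathrel{-\!\!\prec}f_\pi,{\sim}f_{\sigma_1},\dots,{\sim}f_{\sigma_k}.$$
There are finitely many of them, since $G$ is bounded.

Exactly one argument $\mathcal X_\pi$ has $r_\pi$ as its last rule. It is $i$-clean and contains the middle rule $g_i\mathrel{-\!\!\prec}t$. Every argument for a literal $p_v$ with $v\neq\rho$ is of this form. Consequently, every argument for a literal ${\sim}p_w$ is a base, and every argument for a literal $c_v$ is a challenge.

If $\pi$ and $\sigma$ are incomparable walks of one copy, then $\mathcal X_\pi$ and $\mathcal X_\sigma$ are not concordant. On the other hand, the arguments of prefixes of a single walk are concordant with each other and with $\mathcal A$. To see this, note that they derive $f_\sigma$ only when $\sigma$ is such a prefix, and ${\sim}f_\sigma$ only when it is not. Their old literals lie in $L_i\cup\{a\}$, which contains no constraint body.

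Call a line *traced* if it is $[\mathcal A]$, or if it is an acceptable line
$$[\mathcal A,\mathcal C_1,\mathcal X_{\pi_1},\dots,\mathcal C_n,\mathcal X_{\pi_n}]$$
with the following properties. The walks $\pi_j=w_1\dots w_j$ are generated walks of one copy $i$, and $\mathcal C_j$ is a challenge on $(w_{j-1},w_j)$, where $w_0=\rho$. We claim that every acceptable extension of a traced line by one argument $\mathcal D$ extends further to a traced line.

First consider the line $[\mathcal A]$. No rule has head ${\sim}a$, so $\mathcal D$ is an argument for $c_\rho$. Hence it is an opening $\mathcal O_i$. The one-vertex walk $o_i$ is generated, and we put $\pi=o_i$.

Next consider a traced line with $n\ge1$, and put $v=w_n$. By Proposition 1, there are four possibilities for the conclusion of $\mathcal D$.

1. It is ${\sim}g_i$. This is impossible, as no rule has that head.
2. It is $f_\sigma$ or ${\sim}f_\sigma$ for a walk $\sigma$ of copy $i$. Then $\mathcal D$ derives $g_i$. Since $\mathcal C_1=\mathcal O_i$ derives $c_\rho$ and $y_i$, this violates (K3).
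3. It is ${\sim}p_v$. Then $\mathcal D$ is a base, and it attacks $\mathcal X_{\pi_n}$ only at $\mathcal X_{\pi_n}$ itself. By (C3), it is not a defeater.
4. It is $c_v$. Then $\mathcal D$ is a challenge on some edge $(v,w)$.

Only the last case can occur. Put $\pi=\pi_n w$. The vouchers for non-free vertices in $\mathcal C_1,\dots,\mathcal C_n,\mathcal D$ have the form $\mathcal X_\sigma$, with $\sigma$ generated in copy $i^-$. By (A1), these walks $\sigma$ are pairwise comparable. Let $\pi'$ be the longest of them, or the empty sequence if there are none.

By (A3), different traversals of one edge use different vouchers. An edge into a free vertex is therefore traversed at most once. For an edge into a non-free vertex $u$, each traversal corresponds to a different prefix of $\pi'$ that ends in $src(u)$. Thus $\pi'$ feeds $\pi$, and $\pi$ is generated.

In both cases, append $\mathcal X_\pi$. By (C3), it is a proper defeater of $\mathcal D$. It is concordant with the earlier pro arguments, as shown above. Its rule $r_\pi$ occurs in no earlier pro argument, nor in any of the challenges, whose vouchers use no rule $r_\sigma$ of copy $i$. So (A1)–(A3) hold, and the claim is proved.

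Traced lines have bounded length. By backward induction on length, the claim shows that every traced line ends in a node marked $U$. This applies in particular to $[\mathcal A]$. □

**Theorem 1.** *Under any compatible criterion, the following are equivalent for $\mathcal P(G,m)$:*

1. *the network $G$ is bounded;*
2. *the argument $\mathcal A$ is activatable;*
3. *the literal $a$ is activatable.*

*Proof.* Lemma 6 shows that (1) implies (2), and (2) implies (3) by definition. An expansion contains the rules of every triple, so (3) implies (1) by Lemma 5. □

**Example 2.** For the network of Example 1, no expansion warrants $a$. Yet any single challenge on an edge $(v,w)$ with $w\in V_i$ acquires a proper defeater when the one rule $p_w\mathrel{-\!\!\prec}g_i$ is added. The failure comes from the vouchers that such additions create.

**Theorem 2.** *For finite propositional programs with rule priorities and unranked additions, deciding whether an argument is activatable is $\Sigma^0_1$-complete. The same holds for literals. Hardness holds for programs with one fact, three priority levels, and strict rules that are constraints with at most three body literals.*

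*Proof.* The dialectical trees of a finite program are finite and computable. Enumerating expansions therefore shows membership in $\Sigma^0_1$. The program $\mathcal P(G,1)$ is computable from $G$, so hardness follows from Lemma 2, Proposition 2 and Theorem 1. □

The same reduction applies to the other two criteria of Proposition 2.

**Corollary 1.** *Both problems remain undecidable when added rules receive the middle of three priority levels. They also remain undecidable under last-link comparison with two ranks, with added rules at the higher rank.*

**Corollary 2.** *In the setting of Theorem 2, no computable function of the program and the argument bounds, for all activatable arguments, the least number of rules that must be added.*

*Proof.* Suppose such a function exists, and let $B$ be its value on $\mathcal P(G,1)$ and $\mathcal A$. If $G$ is bounded, Lemmas 6 and 5 show that its generated walks have at most $K=2^{|\Delta|+B}$ vertices.

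Compute the generated walks one generation at a time. Each generation is finite. Stop when no new walk appears, or when a walk with more than $K$ vertices appears. One of the two must happen. In the first case $G$ is bounded, and in the second it is not. This contradicts Lemma 2. □

### 5.4 Argument Change Operators

It is natural to try activation first and to remove rules only when necessary. We now show that the resulting notion of minimal change cannot be computed.

**Definition 12 (Mixed Revision).** A *mixed revision* of $(\Pi,\Delta)$ for an argument $\mathcal A$ is a program $(\Pi,\Delta')$ in which $\mathcal A$ is a warranted argument. Retained rules keep their priorities, and new rules are unranked. The *loss* of the revision is $|\Delta\setminus\Delta'|$.

A mixed revision always exists, since one may take $\Delta'=\mathcal A$. The weakest demand of minimal change on the loss is the following.

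**(Conservation)** If $\mathcal A$ is activatable, then the revision has loss zero.

Even an approximate form of this postulate is out of reach.

**Theorem 3.** *Let $h:\mathbb N\to\mathbb N$ be computable, with $h(n)/n\to0$. There is no algorithm that, given a finite propositional program $(\Pi,\Delta)$ with rule priorities and one of its arguments $\mathcal A$, always returns a mixed revision, and whose loss is at most $h(|\Delta|)$ whenever $\mathcal A$ is activatable.*

*Proof.* Suppose such an algorithm exists, and let $G$ be a network. The program $\mathcal P(G,m)$ has $1+me$ defeasible rules, where $e$ depends only on $G$. Search for an $m$ with $h(1+me)<m$. One exists because $h(n)/n\to0$. Run the algorithm on $\mathcal P(G,m)$ and its target argument.

If $G$ is bounded, the target is activatable by Lemma 6, so the loss is less than $m$. If $G$ is unbounded, Lemma 5 shows that the output omits a rule of each of the $m$ triples, so the loss is at least $m$. The loss thus decides whether $G$ is bounded, contradicting Lemma 2. □

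Taking $h=0$ gives the following.

**Corollary 3.** *Under rule priorities, no computable mixed revision operator satisfies conservation. In particular, none always removes a smallest possible, or an inclusion-minimal, set of rules.*

The operator of Moguillansky et al. (2013) satisfies an *inclusion* postulate, which forbids adding any rule outside the incoming argument. Under inclusion there are finitely many candidates, and the least loss can be found by exhaustive search. Corollary 3 shows that dropping this postulate makes the least loss uncomputable.

## 6 Towards an Implementation of Activation

The results above depend on two features: the supply of new atoms is unlimited, and added rules do not outrank all old ones. Giving up either feature yields an algorithm.

With a fixed bound on the number of new atoms, there are finitely many expansions up to renaming, and all can be tested. Such a bound also limits the number of added rules. By Corollary 2, no computable choice of it makes the search complete.

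If incoming rules may take precedence over all existing ones, activation always succeeds.

**Proposition 3.** *Let $\mathcal A$ be an argument of a program with rule priorities. One can add at most $|Cn(\mathcal A)|+1$ defeasible rules, placed above all old rules, so that $\mathcal A$ becomes warranted.*

*Proof.* The empty argument has no attackers, so assume $\mathcal A\ne\emptyset$. Take a new atom $z$ and a rule $r$ with head $z$. Its body is a fact of $\Pi$, or is empty if $\Pi$ has no facts. In the latter case the program already uses rules with empty bodies. Let $N$ consist of $r$ and the rules $h\mathrel{-\!\!\prec}z$ for $h\in Cn(\mathcal A)\setminus Cn(\emptyset)$.

The set $Cn(\mathcal A\cup N)=Cn(\mathcal A)\cup\{z\}$ contains no disagreeing literals. So any argument whose conclusion disagrees with a member of this set contains an old rule. Every non-empty argument contained in $N$ is preferred to it.

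Let $\mathcal B$ defeat $\mathcal A$ at a sub-argument with conclusion $h$. Since $\mathcal B$ is consistent, $h\notin Cn(\emptyset)$. The argument $\mathcal N=\{r,\ h\mathrel{-\!\!\prec}z\}$ properly defeats $\mathcal B$ and is concordant with $\mathcal A$. It is not contained in $\mathcal A$, because its rules are new. It is not contained in $\mathcal B$, which cannot derive $h$.

Hence $[\mathcal A,\mathcal B,\mathcal N]$ is acceptable. By the preceding paragraph, $\mathcal N$ has no defeaters. So every child of $\mathcal A$ is marked $D$. □

## 7 Related Work

The closest work is that of Moguillansky et al. (2010; 2013), from which the activation problem is taken. The earlier article works in an abstract framework, where arguments are switched between active and inactive. The later one observes that adding one argument to a DeLP program may create many others. For removals, it handles side effects by a fixed-point construction over the lines of a finite tree. Generated walks play a similar role for additions, but they need not form a finite set, and it is undecidable whether they do.

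Baumann and Brewka (2010) introduced enforcement by expansion for abstract frameworks. There a conflict-free set can be made acceptable by adding an argument with suitably chosen attacks. Proposition 3 is in the same spirit. Wallner et al. (2017) classify the complexity of minimal enforcement in the abstract setting, within the polynomial hierarchy.

For structured argumentation, Borg and Bex (2021) give conditions under which sets of formulas can be enforced. Prakken (2023) examines which assumptions about abstract expansions survive instantiation in ASPIC+. Rapberger and Ulbricht (2023) show that enforcement is intractable in assumption-based argumentation. Governatori et al. (2012) revise defeasible theories by changing only the priorities, which leaves a finite search space. We know of no earlier undecidability result for enforcement by adding rules to a finite propositional argumentation theory. Our proof makes essential use of the concordance and non-repetition conditions of DeLP, and it makes no claim about those other formalisms.

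The undecidability of boundedness in the presence of resets is due to Dufourd et al. (1998). The budget technique in Lemma 1 comes from that work and from the study of lossy counter machines (Mayr 2003). What is new here is the simulation of such machines by the arguments that an unknown expansion is forced to contain.

## 8 Conclusions

Under rule priorities, the two methods of ATC differ in computability. A best removal can always be found by finite search. Whether a successful unranked addition exists is equivalent to the halting problem. An operator that combines the two methods cannot guarantee minimal loss, nor come within a computable sublinear error of it. Restricting the vocabulary restores computability, and so does giving precedence to incoming rules.

Two cases remain open. The first is generalized specificity, the other criterion proposed by García and Simari. There added rules can give rise to preferences among plain arguments, so (C1) fails and Lemma 4 does not apply. The second is that of programs without strict rules, since our construction uses constraints to keep the copies of the network apart.
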